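# The Schoenberg Dimension of $SE(3)$ Is Nine: Optimality of the Frobenius Distance and Application to Compactly Supported Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which radial profiles can replace the Gaussian in the $SE(3)$ kernel of Omainska et al. and stay valid for all hyperparameters. The group has dimension six, while its Frobenius distance embeds isometrically in no Euclidean space of dimension below twelve. We prove that every profile valid in $\mathbb R^9$ is valid on $SE(3)$, and that nine cannot be replaced by any smaller real number. This property characterizes the Frobenius distance: up to scaling, every other continuous frame-independent rotational distance requires more than nine dimensions. As an application, we determine exactly which of Wendland's compactly supported polynomial kernels are valid on $SE(3)$ for all hyperparameters. Those designed for six dimensions are not.**

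## I. Introduction

Gaussian Process (GP) models of rigid motion predict the velocity of a target from its pose [1]–[3]. Their kernels are usually built by inserting a distance between poses into a radial profile. Since the hyperparameters are fitted to data, the kernel should be positive definite for every value that the optimizer may visit.

Omainska et al. [1] obtain such a kernel for visual pursuit by combining the Gaussian profile with the Frobenius distance between rotations. They remark that a Matérn extension may be possible. It is, because Matérn profiles are mixtures of Gaussians. Compactly supported profiles, which yield sparse Gram matrices, are not such mixtures, and neither are oscillating ones. Each of these is valid only up to some Euclidean dimension [4], [5]. This raises two questions. *For which Euclidean dimension must a profile be designed to be safe on $SE(3)$? Would another rotational distance lower that dimension?*

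The best general guarantee known to us is restriction from an ambient space [6]. It gives dimension $3+9=12$, and no isometric embedding does better, since the rotations affinely span $\mathbb R^{3\times3}$. Spectra of particular Frobenius kernels on $SO(3)$ are computed in [7], [8]. For the geodesic distance on $SO(3)$, the Gaussian is never valid [9]. Compactly supported Euclidean profiles do transfer to geodesic distances on odd-dimensional spheres and real projective spaces [10], [11], but these results limit the support, and hence the length scale. Spectral kernels [12] are always valid, at the price of evaluating a series.

This letter makes three contributions:

(i) Lowering the guarantee from twelve dimensions to nine, and proving that nine is sharp (Theorem 1).

(ii) Proving that the Frobenius distance is the unique frame-independent rotational distance that reaches nine, with no smoothness or monotonicity assumption (Theorem 2).

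(iii) Classifying the Wendland polynomials that are valid on $SE(3)$ (Theorem 3).

The positivity step in (i) belongs to the theory of positive Bessel integrals of Gasper [13] and Cho and Yun [14]; see Remark 1.

*Notation:* $J_n$ is the Bessel function of the first kind, $(a)_k$ the rising factorial, and $t_+=\max\{t,0\}$. A kernel is positive definite (pd), or valid, if all its Gram matrices are positive semidefinite. Complex powers are principal. Positive constants $c,C$ may change from line to line.

## II. Problem Setting

Write a pose as $\boldsymbol g=(\boldsymbol p,\boldsymbol R)\in\mathbb R^3\times SO(3)$. We allow any rotational distance that does not depend on the choice of world axes and body axes.

**Assumption 1.** The function $d_{SO(3)}\ge0$ is continuous, vanishes exactly on the diagonal, and satisfies $d_{SO(3)}(\boldsymbol{PRQ},\boldsymbol{PR}'\boldsymbol Q)=d_{SO(3)}(\boldsymbol R,\boldsymbol R')$ for all $\boldsymbol P,\boldsymbol Q\in SO(3)$.

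Equivalently, $d_{SO(3)}(\boldsymbol R,\boldsymbol R')=\delta(\psi)$, where $2\psi\in[0,\pi]$ is the rotation angle of $\boldsymbol R^\intercal\boldsymbol R'$ and $\delta$ is continuous and vanishes only at $0$. The choice of [1] is

$$\delta_F(\psi)=\tfrac12\|\boldsymbol R-\boldsymbol R'\|_F=\sqrt2\,\sin\psi .$$

Functions of $\psi$ are extended to be even and $\pi$-periodic. Their mean over a uniformly random rotation is $\mathbb E h=\frac2\pi\int_0^\pi h(\psi)\sin^2\psi\,d\psi$, and $\Pr$ is the corresponding probability.

A *profile* is a continuous function $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=1$. With the pose distance of [1, Eq. (6)], it defines

$$\mathrm k(\boldsymbol g,\boldsymbol g')=\sigma_f^2\,\phi\Big(\tfrac1l\sqrt{\rho_p\|\boldsymbol p-\boldsymbol p'\|^2+\rho_R\,\delta(\psi)^2}\Big).\tag{1}$$

**Definition 1.** A profile is *admissible* for $\delta$ if (1) is pd for all $\sigma_f,l,\rho_p,\rho_R>0$ with $\rho_p+\rho_R=1$.

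After rescaling positions, this says that $\mathrm k_b=\phi\big(\sqrt{\|\boldsymbol p-\boldsymbol p'\|^2+b^2\delta^2}\big)$ is pd for every $b>0$.

For real $d\ge1$, let $\Phi_d$ consist of the mixtures $\int\Omega_d(xr)\,\nu(dx)$, where $\nu$ is a probability measure on $[0,\infty)$ and

$$\Omega_d(r)=\sum_{k\ge0}\frac{(-r^2/4)^k}{k!\,(d/2)_k}.$$

For integer $d$, Schoenberg's theorem [4] states that $\Phi_d$ is exactly the set of profiles valid in $\mathbb R^d$. The classes shrink as $d$ grows, by Sonine's integral [15]:

$$\Omega_{d'}(r)=c\int_0^1\Omega_d(rt)\,t^{d-1}(1-t^2)^{\frac{d'-d}2-1}dt,\qquad d'>d.\tag{2}$$

**Definition 2.** The *Schoenberg dimension* $d_*(\delta)$ is the least $d\geq 1$ such that every profile in $\Phi_d$ is admissible for $\delta$. It is $\infty$ if there is no such $d$.

It suffices to test the single profile $\Omega_d$. Since $\Omega_d$ is continuous in $d$, a finite infimum is attained. Our task is to compute $d_*(\delta_F)$ and to minimize $d_*$ over all $\delta$.

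## III. Radial Kernels on $SE(3)$

### A. Reduction to Rotations

The position accounts for exactly three dimensions:

**Lemma 1.** *For $d\ge4$, the profile $\Omega_d$ is admissible for $\delta$ if and only if $\Omega_{d-3}(x\delta)$ is pd on $SO(3)$ for every $x\ge0$.*

*Proof:* Let $w(\boldsymbol\xi)=c(1-\|\boldsymbol\xi\|^2)^{(d-5)/2}$ be normalized to a probability density on the unit ball of $\mathbb R^3$. Under $w$, the mean of $\xi_1^{2j}(1-\|\boldsymbol\xi\|^2)^k$ is $(\frac12)_j(\frac{d-3}2)_k/(\frac d2)_{j+k}$. Comparing power series gives

$$\Omega_d\big(\sqrt{\|\boldsymbol p\|^2+r^2}\big)=\int e^{\mathrm i\boldsymbol\xi^\intercal\boldsymbol p}\,\Omega_{d-3}\big(r\sqrt{1-\|\boldsymbol\xi\|^2}\big)\,w(\boldsymbol\xi)\,d\boldsymbol\xi.\tag{3}$$

Products and mixtures of pd kernels are pd, which proves sufficiency.

Conversely, fix rotations $\boldsymbol R_i$ and real coefficients $c_i$. If $\mathrm k_b$ is pd, then $\boldsymbol p\mapsto\sum_{i,j}c_ic_j\mathrm k_b((\boldsymbol p,\boldsymbol R_i),(\boldsymbol 0,\boldsymbol R_j))$ is pd on $\mathbb R^3$. By Bochner's theorem, its spectral density given by (3) is nonnegative. Evaluating this density at $\boldsymbol\xi=\boldsymbol 0$, where it is continuous, proves the claim with $x=b$. ∎

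The characters of $SO(3)$ are $\chi_n(\psi)=\sin((2n+1)\psi)/\sin\psi$, $n\ge0$. We use the classical criterion [16]: a continuous function $h(\psi)$ is pd on $SO(3)$ if and only if all coefficients $h_n=\mathbb E[h\chi_n]$ are nonnegative. In that case $h=\sum h_n\chi_n$ and $\sum(2n+1)h_n<\infty$. A standard consequence is the following (see [17] for general results of this kind).

**Lemma 2.** *A continuous function $h(\psi)$ that is pd on $SO(3)$ is continuously differentiable on $(0,\pi)$.*

*Proof:* The series $h(\psi)\sin\psi=\sum h_n\sin((2n+1)\psi)$ and its termwise derivative converge uniformly. ∎

### B. The Frobenius Distance

**Theorem 1.** *We have $d_*(\delta_F)=9$. Moreover, for $\delta_F$ and any nonconstant $\phi\in\Phi_9$, the Gram matrix of (1) at distinct poses is nonsingular.*

*Proof:* Let $\lambda_n(x)=\mathbb E[\Omega_6(2x\sin\psi)\chi_n]$. Insert

$$\sin^{2k+1}\psi=4^{-k}\sum_{n=0}^k(-1)^n\binom{2k+1}{k-n}\sin((2n+1)\psi)$$

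into the power series of $\Omega_6$ to obtain

$$\lambda_n(x)=\sum_{k\ge n}\frac{2(-1)^{k-n}(x/2)^{2k}}{k!\,(k+2)!}\binom{2k+1}{k-n}.$$

The product formula for Bessel functions [15, §5.41] reads

$$J_n(s)J_{n+1}(s)=\sum_{k\ge n}\frac{(-1)^{k-n}(s/2)^{2k+1}}{k!\,(k+1)!}\binom{2k+1}{k-n}.$$

Hence $\lambda_n(x)=8x^{-4}\int_0^xs^2J_nJ_{n+1}\,ds$. The recurrence $sJ_{n+1}'=sJ_n-(n+1)J_{n+1}$ gives

$$2s^2J_nJ_{n+1}=(s^2J_{n+1}^2)'+2n\,sJ_{n+1}^2,$$

and therefore

$$\lambda_n(x)=\frac{4J_{n+1}(x)^2}{x^2}+\frac{8n}{x^4}\int_0^xsJ_{n+1}(s)^2\,ds\;\ge\;0.\tag{4}$$

By Lemma 1, $d_*(\delta_F)\le9$.

Suppose that $\Omega_d$ is admissible for some $d<9$. By (2) we may take $d\ge4$. By Lemma 1, $\mathbb E\,\Omega_{d-3}(2x\sin\psi)$ is nonnegative for all $x$, and it equals $1$ at $x=0$. Then (2) forces $\lambda_0(x)>0$ for all $x$. But $\lambda_0(x)=4J_1(x)^2/x^2$ has zeros. Thus $d_*(\delta_F)=9$.

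For the last claim, let $\boldsymbol U_n$ be the unitary representation with character $\chi_n$. By (3), the quadratic form of $\Omega_9\big(\sqrt{\|\boldsymbol p-\boldsymbol p'\|^2+4x^2\sin^2\psi}\big)$, $x>0$, is

$$\int\sum_n\lambda_n\big(x\sqrt{1-\|\boldsymbol\xi\|^2}\big)\Big\|\sum_jc_je^{\mathrm i\boldsymbol\xi^\intercal\boldsymbol p_j}\boldsymbol U_n(\boldsymbol R_j)\Big\|_F^2\,w(\boldsymbol\xi)\,d\boldsymbol\xi .$$

Each $\lambda_n$ has only isolated zeros. If the form vanishes, all inner sums therefore vanish on the ball. Linear independence of exponentials and the Peter–Weyl theorem then give $c_j=0$ for all $j$. A nonconstant $\phi\in\Phi_9$ puts positive mixing mass on rescalings of these kernels. ∎

**Remark 1.** The sign in (4) also follows from [14, Thm. 6.1]. For $a\ge\frac12$, that theorem shows that ${}_1F_2(a;b,c;-x^2/4)$ is nonnegative if $\min\{b,c\}\ge a+\frac12$ and $b+c\ge3a+\frac12$, and changes sign if $b+c<3a+\frac12$. Our use of the zeros of $J_1$ follows [14, Thm. 3.1].

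The same theorem extends the computation from $SO(3)\cong\mathbb{RP}^3$ to $\mathbb{RP}^q$, with $\psi$ the angle between two lines. By Rodrigues' formula, the $n$-th Jacobi coefficient of $\Omega_d(x\sin\psi)$ is a positive multiple of

$$x^{2n}\,{}_1F_2\big(n+\tfrac q2;\,2n+\tfrac{q+1}2,\,n+\tfrac d2;\,-\tfrac{x^2}4\big).$$

The threshold on $\mathbb{RP}^q$ is thus $d=2q$, whereas the ambient dimension is $q(q+3)/2$.

### C. Regularity of Competing Distances

We now study an arbitrary $\delta$ with $d_*(\delta)\le9$, and keep this hypothesis throughout the subsection. The idea is to compare the rotations near the identity with those at nearly maximal distance from it.

By Lemma 1, $\Omega_6(x\delta)=1-x^2\delta^2/12+O(x^4)$ is pd on $SO(3)$. Letting $x\to0$ gives $\mathbb E[\delta^2\chi_n]\le0$ for $n\ge1$, so $\mathbb E\delta^2-\delta^2$ is pd. By Lemma 2, $\delta^2$ is $C^1$ on $(0,\pi)$. Since $\chi_n(0)-\chi_n(\psi)=4\sum_{m=1}^n\sin^2m\psi$, we also have

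$$\delta(\psi)^2=\sum_{m\ge1}a_m\sin^2m\psi,\qquad a_m\ge0,\quad\sum a_m<\infty.\tag{5}$$

Let $D=\max\delta$ and define the gap $G=D^2-\delta^2\ge0$. For every integer $j\ge1$ and every maximizer $\psi_*$ of $\delta$, (5) yields

$$\delta(jt)\le j\,\delta(t),\qquad G(\psi_*+t)+G(\psi_*-t)\le2\delta(t)^2.\tag{6}$$

The first bound uses $|\sin jt|\le j|\sin t|$. In the second, the left side equals $-2\sum a_m\cos(2m\psi_*)\sin^2mt$.

Next, put $F(\zeta)=\mathbb E(\zeta+\delta^2)^{-5/2}$ for $\zeta\notin(-\infty,0]$. For $\operatorname{Re}z>0$, the Laplace transform $\int_0^\infty e^{-zx}x^4\Omega_6(xr)\,dx=24(z^2+r^2)^{-5/2}$ [15, §13.2] gives

$$F(z^2)=\frac1{24}\int_0^\infty e^{-zx}x^4\,\mathbb E\,\Omega_6(x\delta)\,dx,\qquad 0\le\mathbb E\,\Omega_6(x\delta)\le1.\tag{7}$$

This bounds the volume of the outer shell, $S(\eta)=\Pr\{G\le\eta\}$, in terms of the volumes of small balls, $B(r)=\Pr\{\delta\le r\}$:

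**Lemma 3.** *For $0<\eta\le1$,*

$$\frac{S(\eta)}\eta\le C+C\int_\eta^1B(r)\,r^{-9/2}\,dr.\tag{8}$$

*Proof:* For $\operatorname{Im}v>0$, the integral $\int_0^\infty y^{1/2}(v+\mathrm iy)^{-5/2}dy$ is a fixed nonzero multiple of $1/v$. This follows by scaling for imaginary $v$, and then by analytic continuation. Set $\zeta_y=-D^2+\mathrm i(\eta+y)$. By Fubini's theorem,

$$\frac{S(\eta)}\eta\le2\,\mathbb E\frac\eta{G^2+\eta^2}\le2\Big|\mathbb E\frac1{\mathrm i\eta-G}\Big|\le C\int_0^\infty y^{1/2}|F(\zeta_y)|\,dy.$$

The range $y\ge1$ contributes at most a constant, since $|F(\zeta_y)|\le y^{-5/2}$. For $y\le1$ we have $\operatorname{Re}\sqrt{\zeta_y}\ge c(\eta+y)$. By (7), $|F(z^2)|\le F((\operatorname{Re}z)^2)$, so $|F(\zeta_y)|\le C\,\mathbb E(\eta+y+\delta)^{-5}$. Integration in $y$ gives

$$S(\eta)/\eta\le C+C\,\mathbb E(\eta+\delta)^{-7/2}.$$

The last mean is at most $\mathbb E\max\{\eta,\delta\}^{-7/2}=\frac72\int_\eta^\infty B(r)r^{-9/2}dr$, and $B\le1$. ∎

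Lemma 3 excludes both rough distances and flat maxima:

**Lemma 4.** *The sum $\sum m^2a_m$ is finite, so $\delta^2$ is $C^2$. Furthermore, $\delta$ has finitely many maximizers in $(0,\pi)$, and $G''>0$ at each of them.*

*Proof:* Suppose that $\sum m^2a_m=\infty$. By (5) and Fatou's lemma, $\delta(t)/|t|\to\infty$ as $t\to0$. Let

$$T_r=\{t:|t|\le\pi/2,\ \delta(t)\le r\},\qquad t_r=\max T_r .$$

Then $t_r=o(r)$ as $r\to0$, and $B(r)\le t_r^2|T_r|$, where $|T_r|$ is Lebesgue measure.

Fix a maximizer $\psi_*\in(0,\pi/2]$ and let $1\le j\le r^{-1/2}$ be an integer. By (6), $G\le2j^2r^2$ on the set $\{\psi_*+jt:t\in T_r\}$, which has measure $j|T_r|$. For small $r$ this set lies in $[\psi_*/2,3\psi_*/2]$, where $\sin^2\psi$ is bounded below. Therefore

$$B(r)\le C\,t_r^2\,S(2j^2r^2)/j.\tag{9}$$

Taking $j=\lfloor(2r)^{-1/2}\rfloor$ gives $B(r)=o(r^{5/2})S(r)$. Put $u(r)=S(r)/r$. For a sufficiently small fixed $r_0$, (8) becomes

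$$u(\eta)\le C+\frac18\int_\eta^{r_0}u(r)\frac{dr}r,\qquad0<\eta\le r_0 .$$

Grönwall's inequality yields $S(\eta)=O(\eta^{7/8})$. Now (9) with $j=1$ gives $B(r)=O(r^{15/4})$. The integral in (8) is then bounded, so $S(\eta)=O(\eta)$. However, $G$ is differentiable at its minimizer $\psi_*$, so $G(\psi_*+t)=o(|t|)$ and $S(\eta)/\eta\to\infty$. This contradiction proves the first claim.

By (5), $\delta(\psi)/\psi$ has a positive limit as $\psi\downarrow0$. Hence $\delta(\psi)\ge c\psi$ on $[0,\pi/2]$ and $B(r)=O(r^3)$. By (8), $S(\eta)=O(\sqrt\eta)$. A maximizer with $G''=0$ would give $S(\eta)/\sqrt\eta\to\infty$. All maximizers are therefore nondegenerate and isolated, and by compactness there are finitely many. ∎

### D. Optimality of the Frobenius Distance

**Theorem 2.** *Under Assumption 1, $d_*(\delta)\ge9$. Equality holds if and only if $\delta$ is a constant multiple of $\delta_F$.*

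*Proof:* In view of Theorem 1, it suffices to show that $d_*(\delta)\le9$ forces $\delta=c\,\delta_F$. By Lemma 4 we may rescale $\delta$ so that $\sum m^2a_m=1$. Then (5) gives

$$\lim_{\psi\downarrow0}\delta(\psi)/\psi=1,\qquad\delta(\psi)\le\sin\psi\quad\text{on }(0,\pi).\tag{10}$$

Let $\psi_1,\dots,\psi_M$ be the maximizers in $(0,\pi)$, and write $G(\psi_j+t)=\kappa_jt^2+o(t^2)$. By Lemma 4 and (6), $0<\kappa_j\le1$. Define

$$A=\sum_{j=1}^M\frac{\sin^2\psi_j}{D^2\sqrt{\kappa_j}} .$$

By (10), every term of this sum is at least $1$. We will show that $A\le1$.

For $\varepsilon>0$, (7) shows that $y\mapsto\varepsilon^2F((\varepsilon+\mathrm iy)^2)$ is pd on $\mathbb R$. We sample it on a lattice, as in the argument of Boas and Kac [18]. For $q\in\mathbb Z$, consider

$$s_q=\lim_{\varepsilon\downarrow0}\varepsilon^2F\big((\varepsilon+\mathrm iqD)^2\big).$$

*Case $q=0$.* Substitute $\psi=\varepsilon t$ on $[0,\pi/2]$. Since $\delta\ge c\psi$, dominated convergence gives

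$$s_0=\frac4\pi\int_0^\infty\frac{t^2\,dt}{(1+t^2)^{5/2}}=\frac4{3\pi}.$$

*Case $q=\pm1$.* For $q=1$ we average $(\varepsilon^2+2\mathrm i\varepsilon D-G)^{-5/2}$, whose modulus is at most $C(\varepsilon+G)^{-5/2}$. Only neighbourhoods of the $\psi_j$ contribute to the limit. Substituting $\psi=\psi_j+\sqrt\varepsilon\,t$ there, dominated convergence gives

$$s_1=\frac2\pi\sum_j\sin^2\psi_j\int_{\mathbb R}\frac{dt}{(2\mathrm iD-\kappa_jt^2)^{5/2}}=\frac{2\mathrm i}{3\pi}A .$$

Here we extracted the factor $e^{-5\pi\mathrm i/2}=-\mathrm i$ and used $\int_{\mathbb R}(v+\kappa t^2)^{-5/2}dt=4/(3\sqrt\kappa\,v^2)$ with $v=-2\mathrm iD$. By conjugation, $s_{-1}=\overline{s_1}$.

*Case $|q|\ge2$.* The integrand stays bounded as $\varepsilon\downarrow0$, so $s_q=0$.

As a limit of pd sequences, $(s_q)$ is pd on $\mathbb Z$. By Herglotz's theorem,

$$0\le\sum_qs_qe^{-\mathrm iq\vartheta}=\frac4{3\pi}(1+A\sin\vartheta)\qquad\text{for all }\vartheta .$$

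Thus $A\le1$, which forces $\delta(\psi_1)=D=\sin\psi_1$. For $m\ge2$ we have the strict inequality $|\sin m\psi_1|<m\sin\psi_1$. By (5), $a_m=0$ for all $m\ge2$, and so $\delta=\sin\psi$. ∎

**Remark 2.** Frame independence cannot be dropped. The continuous representations of rotations in $\mathbb R^6$ and $\mathbb R^5$ from [19] admit $\Phi_9$ and $\Phi_8$, respectively, by restriction. Their distances, however, depend on the chosen axes.

## IV. Application to Kernel Design

### A. Compactly Supported Kernels

A compactly supported profile makes the Gram matrix vanish between poses farther apart than $l$. The standard examples are the Wendland polynomials. For integers $\mu\ge1$ and $k\ge0$, they are defined by

$$\phi_{\mu,0}(r)=(1-r)_+^\mu,\qquad\phi_{\mu,k+1}(r)=c\int_r^\infty t\,\phi_{\mu,k}(t)\,dt,\tag{11}$$

normalized to $1$ at the origin. They give $C^{2k}$ kernels, and for integer $d$ they belong to $\Phi_d$ when $\mu\ge\lfloor d/2\rfloor+k+1$ [5]. The dimension of $SE(3)$ suggests $\mu=k+4$, while restriction from $\mathbb R^{12}$ certifies $\mu\ge k+7$.

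**Theorem 3.** *The profile $\phi_{\mu,k}$ is admissible for $\delta_F$ if and only if $\mu\ge k+5$. If $\mu\le k+4$, the kernel (1) fails to be pd for every $l>\sqrt{2\rho_R}$.*

*Proof:* If $\mu\ge k+5$, then $\phi_{\mu,k}\in\Phi_9$ and Theorem 1 applies.

Let $\mu\le k+4$ and $b=\sqrt{2\rho_R}/l<1$, and suppose that (1) is pd. Averaging over both rotations gives a compactly supported pd function on $\mathbb R^3$. Integrating out two coordinates restricts its nonnegative Fourier transform to a line. By (11), the function

$$\Psi(y)=\mathbb E\,\phi_{\mu,k+1}(r),\qquad r=\sqrt{y^2+b^2\sin^2\psi},$$

is therefore pd on $\mathbb R$. Let $\Delta_t$ be the central difference of order $2k+6$ with step $t$. Its Fourier multiplier has constant sign, so Bochner's theorem gives

$$|\Delta_t\Psi(y)|\le|\Delta_t\Psi(0)|\qquad\text{for all }y.\tag{12}$$

By induction in (11), $\phi_{\mu,k+1}$ agrees on $[0,1]$ with a polynomial $P$. Its odd powers start at $r^{2k+3}$, and it has a zero of exact order $N=\mu+k+1\le2k+5$ at $r=1$. Put $y_0=\sqrt{1-b^2}$.

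*Near $y=0$* we have $\Psi=\mathbb EP(r)$. Even powers of $r$ are polynomials in $y$, and odd powers satisfy $|\partial_y^jr^m|\le Cr^{m-j}$ by homogeneity. Moreover, $r^{-2}\le(b\sin\psi)^{-2}$, which has finite mean, and $\mathbb E r^{-3}=O(\log(1/|y|))$. Hence $\Psi$ is $C^{2k+5}$ near $0$, and $\Psi^{(2k+6)}(y)=O(\log(1/|y|))$ for small $y\ne0$. It follows that

$$\Delta_t\Psi(0)=O\big(t^{2k+6}\log(1/t)\big).\tag{13}$$

*Near $y=y_0$* we have $\Psi=\mathbb EP(r)-\mathbb E[P(r)\mathbf 1_{r>1}]$. The first term is analytic. With $\tau=y^2-y_0^2$, we have $r^2-1=\tau-b^2\cos^2\psi$, so the second term vanishes for $\tau\le0$. As $\tau\downarrow0$, the substitution $v=\cos\psi$ shows that it is asymptotic to a nonzero multiple of

$$\int_{\mathbb R}(\tau-b^2v^2)_+^N\,dv=c\,\tau^{N+1/2}.$$

Evaluate $\Delta_t\Psi$ at $y=y_0-(k+2)t$. Only one node of the difference, namely $y_0+t$, lies to the right of $y_0$. Thus

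$$|\Delta_t\Psi(y)|\ge c\,t^{N+1/2}-C\,t^{2k+6}$$

for small $t$. Since $N+\frac12<2k+6$, this contradicts (12) and (13). ∎

The admissible Wendland profiles of least degree and smoothness $C^0$, $C^2$ and $C^4$ are therefore

$$(1-r)_+^5,\qquad(1-r)_+^7(7r+1),\qquad\tfrac13(1-r)_+^9(80r^2+27r+3).$$

They use the same distance evaluation as the kernel of [1]. In contrast, $(1-r)_+^6(6r+1)$ is valid in $\mathbb R^7$ but not on $SE(3)$. For the weights $\rho_p=\rho_R=0.5$ used in [1], it fails at every length scale $l>1$.

### B. Angle and Quaternion Distances

Two common alternatives to $\delta_F$ are the rotation angle $2\psi$ and the quaternion distance $\min\|\boldsymbol q\pm\boldsymbol q'\|=2\sin(\psi/2)$. Both have $d_*=\infty$, for an elementary reason.

**Corollary 1.** *For either of these distances, only the constant profile is admissible.*

*Proof:* If $\phi$ is admissible, then $h=\phi(b\delta)$ is pd on $SO(3)$ for every $b>0$. It is symmetric about $\pi/2$, so Lemma 2 gives $h'(\pi/2)=0$. Both distances have a positive left derivative at $\pi/2$. Hence the left derivative of $\phi$ vanishes at $b\,\delta(\pi/2)$ for every $b>0$. A continuous function with this property is constant. ∎

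## V. Numerical Example

The difference between eight and nine dimensions is visible on the 60 rotational symmetries of an icosahedron. By Lemma 1, we should compare

$$\Omega_5(r)=\frac{3(\sin r-r\cos r)}{r^3}\qquad\text{and}\qquad\Omega_6(r)=\frac{8J_2(r)}{r^2}$$

on $SO(3)$. Since the 60 rotations form a group, all rows of the Gram matrix have the same sum, and this sum is an eigenvalue. The table lists rounded values for $r=7\sin\psi$.

| Rotation angle $2\psi$ | $0°$ | $72°$ | $120°$ | $144°$ | $180°$ | Row sum |
|---|---|---|---|---|---|---|
| Multiplicity | 1 | 12 | 20 | 12 | 15 | |
| $\Omega_5$ | 1 | 0.064 | −0.083 | −0.059 | −0.040 | −1.2 |
| $\Omega_6$ | 1 | 0.158 | −0.055 | −0.057 | −0.049 | 0.37 |

The negative eigenvalue shows that $\Omega_8$ is not admissible. The positive one is close to the value $60\lambda_0(3.5)\approx0.37$ that (4) gives for uniformly distributed rotations. None of the proofs relies on this table.

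## VI. Conclusion

Every radial profile valid in $\mathbb R^9$ can replace the Gaussian in the rigid motion kernel of [1], for all hyperparameters. Nine is optimal, and among frame-independent rotational distances only the Frobenius distance attains it. This yields closed-form sparse kernels on $SE(3)$ and an exact classification of the admissible Wendland polynomials. We have not described all individual admissible profiles outside $\Phi_9$. In particular, non-integer Wendland exponents between $k+4$ and $k+5$ are not treated here.
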